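# Asymmetric Valleys: Bias Without Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Huang and Yuan (2019) showed that in an asymmetric valley, the average of the iterates of stochastic gradient descent (SGD) is biased towards the flat side. Their proof encloses the trajectory between two high-probability envelopes. In this paper, we prove the theorem without any concentration inequality. The sum of the iterates in one oscillation has a deterministic lower bound, and the expected length of the oscillation is bounded by a telescoping sum. Jensen's inequality combines the two. The argument gives an explicit bias and removes the exponential restriction on the gradient ratio. We also give a short proof of their companion theorem, that a biased solution generalizes better, after correcting its statement to match its original proof. Its error term drops from $2k\xi$ to $2\xi$.

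## 1 Introduction

The shape of the loss near a minimum is often used to explain generalization (Keskar et al., 2017). He, Huang and Yuan (2019), abbreviated HHY below, drew attention to *asymmetric valleys*, in which one side is steep and the other nearly flat. They proved that a solution displaced towards the flat side has smaller expected population loss, and that averaging SGD iterates produces such a displacement. Together, these results offer an account of the weight averaging experiments of Izmailov et al. (2018).

The averaging theorem carries most of the technical work and is our main subject. It concerns a ratio: the sum of the iterates in one round of oscillation, divided by the length of the round. The original proof uses five auxiliary statements, two supermartingales and two applications of Azuma's inequality. It solves a quadratic inequality for each of two time thresholds, tunes a failure probability, and treats the failure event separately. This suggests two questions: (1) Does the numerator need a probabilistic estimate? (2) Does the denominator need a tail bound?

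The answer to both is no. A round starts high on the flat side and descends at bounded speed, so its sum exceeds a constant $A>0$ for every realization of the noise. Once the numerator is replaced by a constant, only the mean of the length $T$ matters:

$$\mathbb E[\bar w]>A\,\mathbb E[1/T]\ge A/\mathbb E[T].$$

The mean is bounded by the starting height, plus the overshoot, divided by the drift. The complete proof is in Appendix B.

In addition, we shorten the proof of the generalization theorem. We fix the random shift, compare the two losses, and take one expectation at the end. This avoids enumerating and pairing the $2^d$ possible shifts.

## 2 Related Work

**Asymmetric valleys.** The closest work is HHY, whose Appendices B and E contain the only earlier proofs of these theorems that we know. All numbering and quoted formulas refer to their arXiv text. We keep three of their ideas: locating the first iterate of a round, bounding the sum by a triangle, and moving along one asymmetric direction at a time. Each step is proved again here. Li et al. (2024) investigate which directions are asymmetric in trained networks.

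**SGD averaging.** Kleinberg, Li and Yuan (2018) view SGD as optimizing a smoothed loss. Nitanda et al. (2023) use this view to bound the distance from averaged SGD to the smoothed minimizer. They assume a bounded Hessian, which excludes the gradient jump considered here.

**Drift analysis.** Our bound on $\mathbb E[T]$ is the standard additive drift argument (Hajek, 1982; He and Yao, 2001), a relative of Wald's identity. See Lengler (2017) and Kötzing and Krejca (2018) for modern treatments. We include its one-line derivation. Our contribution is the observation that this bound and a worst-case estimate of the sum suffice.

## 3 Asymmetric Valleys

**Preliminaries.** Let $\mathsf L$ be the population loss on $\mathbb R^d$, and let $\hat{\mathsf L}$ be a random empirical loss with minimizer $\hat w$. Both are continuous. Put $\mathsf L'=\mathsf L-\min\mathsf L+\min\hat{\mathsf L}$. For a unit vector $u$, we write $\partial_u$ for the derivative along $u$.

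**Definition 1 (Asymmetric direction and valley, HHY).** Let $p>0$, $c>1$ and $r>\zeta\ge0$. A unit vector $u$ is *$(r,p,c,\zeta)$-asymmetric* for a loss $F$ at $w$ if

$$\partial_uF(w+su)<p\quad\text{and}\quad\partial_uF(w-su)<-cp\qquad\text{for all }s\in(\zeta,r).$$

A local minimum with such a direction is an *asymmetric valley*.

Thus $u$ points towards the flat side, and $c$ measures how much steeper the other side is.

## 4 Bias and Generalization

### 4.1 Theoretical analysis

Fix orthonormal directions $u^1,\dots,u^k$. We take coordinates in an orthonormal basis that begins with them, so that $x_i=\langle x,u^i\rangle$ for $i\le k$. The first assumption says that the two losses nearly agree after a random translation.

**Assumption 1 (Random shift).** Let $\bar\delta\in[\zeta,r]^d$. There is a random vector $\delta$, possibly dependent on $\hat{\mathsf L}$, with $\Pr(\delta_i=\bar\delta_i)=\Pr(\delta_i=-\bar\delta_i)=\frac12$ for each $i$, such that

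$$|\mathsf L'(\hat w+v)-\hat{\mathsf L}(\hat w+v+\delta)|\le\xi\qquad\text{whenever }\|v\|_2\le R.$$

The second says that the asymmetry persists near $\hat w$.

**Assumption 2 (Local asymmetry).** For all $i\le k$ and $\|x\|_2\le R'$, the direction $u^i$ is $(r,p_i,c_i,\zeta)$-asymmetric for $\hat{\mathsf L}$ at $\hat w+x-x_iu^i$.

**Theorem 1 (Bias lowers the population loss).** *Let $l\in\mathbb R^k$, and let Assumptions 1 and 2 hold with $R=\|l\|_2$ and $R'=\|\bar\delta\|_2+\|l\|_2$. Suppose that for each $i\le k$,*

$$\frac{4\xi}{(c_i-1)p_i}<l_i\le\min\{r-\bar\delta_i,\ \bar\delta_i-\zeta\}.$$

*Then*

$$\mathbb E\Big[\mathsf L(\hat w)-\mathsf L\Big(\hat w+\sum_{i=1}^kl_iu^i\Big)\Big]\ge\sum_{i=1}^k\frac{(c_i-1)p_il_i}{2}-2\xi>0.$$

The proof is in Appendix A. HHY obtain $2k\xi$ in place of $2\xi$, and their proof also uses independence of the signs of $\delta$.

### 4.2 Comparison of assumptions

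We have stated the hypotheses that HHY's proof uses. Their printed statement differs in three places.

* **(a)** It has $\max$ in the upper bound on $l_i$. Their proof uses both upper bounds.
* **(b)** It does not tie the coordinates of $\delta$ to the directions $u^i$. Their proof uses $\langle\delta,u^i\rangle=\pm\bar\delta_i$.
* **(c)** It bounds $|\mathsf L'(\hat w+v+\delta)-\hat{\mathsf L}(\hat w+v)|$ for $\|v\|_2\le R$. Their proof puts the shift inside $\hat{\mathsf L}$, as we do. The printed form also suffices if its radius is enlarged to $R'$: substitute $v-\delta$ for $v$, and then rename $-\delta$ as $\delta$.

The theorem is false if any one of these corrections is omitted, as Appendix C shows.

## 5 Averaging Generates Bias

We now turn to the main theorem, first on the line and then along a direction in $\mathbb R^d$.

### 5.1 One dimensional case

Place the minimizer at $0$. Call $[0,\infty)$ the flat side and $(-\infty,0)$ the sharp side, and let $\nabla\mathsf L(0)$ denote the right derivative. SGD with learning rate $\eta>0$ is

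$$w_{t+1}=w_t-\eta(\nabla\mathsf L(w_t)+\omega_t),$$

where the noise $\omega_t$ has mean zero given the past.

A *round* begins when SGD returns to the flat side, having left it, and ends just before the next return. Fix any round and relabel its iterates $w_0,\dots,w_T$. Following HHY, set

$$\bar w=\frac1T\sum_{t=0}^Tw_t.$$

We have made two of their conventions explicit. They use centered noise in their Theorems 6 and 8, and an earlier visit to the flat side in their Lemma 4. Both are necessary (Appendix C).

**Theorem 2 (The average lies on the flat side).** *Suppose that*

$$b_-\le\nabla\mathsf L(w)\le a_-<0\ \ \text{for }w<0,\qquad 0<b_+\le\nabla\mathsf L(w)\le a_+\ \ \text{for }w\ge0,$$

*where $-a_-=ca_+$ with $c\ge6$, and that $|\omega_t|<\nu\le a_+$. Define*

$$h=\eta(a_++\nu),\qquad p_{\min}=\eta(-a_--\nu)-h,\qquad p_{\max}=\eta(\nu-b_-),$$

$$A=\frac{p_{\min}^2}{2h}-h,\qquad B=\frac{p_{\max}+h}{\eta b_+}.$$

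*Then*

$$\mathbb E[\bar w]>c_0:=A/B>0.$$

*In particular, $c_0$ depends only on $\eta,a_+,a_-,b_+,b_-$ and $\nu$.*

Here $h$ bounds a downward step, and each round starts between $p_{\min}$ and $p_{\max}$. The constant $A$ is the area under the fastest possible descent, less the cost of the single negative iterate. The constant $B$ bounds the expected duration of the descent. The proof is in Appendix B.

**Remark on the hypotheses.** HHY assume that $c$ is large and that $c':=(\nu-b_-)/b_+<e^{c/3}/6$. Since $c'>c$, this forces $6c<e^{c/3}$. That inequality fails at $c=1$ and $c=6$, and hence on $[1,6]$ by convexity. Theorem 2 therefore covers every case of their theorem, and it needs no upper bound on $c'$.

**Remark on the constant.** From $h\le2\eta a_+$, $p_{\min}\ge(c-3)\eta a_+$ and $p_{\max}\ge c\eta a_+$, we get

$$c_0\ge\frac{(c-3)^2-8}{4(1+2/c)}\cdot\frac{\eta a_+}{c'}=\Big(\frac14-O(1/c)\Big)\frac{\eta a_+c^2}{c'}.$$

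HHY's statement leaves $c_0$ unspecified. Their proof ends with $\eta a_+T_{\min}^2/(2T_{\max})$, where $T_{\min}<c$ and $T_{\max}$ are their two time thresholds. However, the deviation term changes sign in the last line of the proof of their Theorem 8, and the resulting constant can exceed the true bias (Appendix C). Restoring the sign requires $T_{\max}\ge c'$. Their expression is then at most $\eta a_+c^2/(2c')$, so the shorter proof loses nothing in the order of the bias.

### 5.2 High dimensional case

For SGD iterates $\boldsymbol w_t\in\mathbb R^d$ and a unit vector $u$, put $w_t=\langle\boldsymbol w_t-\hat w,u\rangle$ and $g_t=\partial_u\hat{\mathsf L}(\boldsymbol w_t)$. Suppose that $g_t$ obeys the gradient bounds of Theorem 2 according to the sign of $w_t$, and that the projected noise obeys the noise conditions. Our proof uses only these bounds and the fact that the gradient is determined by the past. It therefore applies with $g_t$ in place of $\nabla\mathsf L(w_t)$ and gives the same bias along $u$.

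## 6 Conclusion

The bias of averaged SGD in an asymmetric valley follows from a deterministic bound on the sum of a round and a first-moment bound on its length. Tail estimates are unnecessary, and so is the exponential condition that was introduced to balance them. The generalization theorem likewise reduces to a deterministic comparison followed by one expectation.

## A Proof for Theorem 1

*Proof.* Fix a realization of $(\hat{\mathsf L},\delta)$ and put $v=\sum_il_iu^i$. Let $q_i=p_i$ if $\delta_i=\bar\delta_i$, and $q_i=-c_ip_i$ otherwise.

Move $x$ from $\delta$ to $\delta+v$, one coordinate at a time. Throughout, $\|x\|_2\le R'$. In the interior of the $i$-th leg, $x_i$ ranges over $(\delta_i,\delta_i+l_i)$. By the upper bound on $l_i$, this interval lies in $(\zeta,r)$ if $\delta_i=\bar\delta_i$, and in $(-r,-\zeta)$ otherwise. So Assumption 2 gives $\partial_{u^i}\hat{\mathsf L}(\hat w+x)<q_i$ there.

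Apply Assumption 1 at $0$ and $v$, and the mean value theorem on each leg:

$$\mathsf L(\hat w)-\mathsf L(\hat w+v)\ge\hat{\mathsf L}(\hat w+\delta)-\hat{\mathsf L}(\hat w+\delta+v)-2\xi\ge-\sum_{i=1}^kq_il_i-2\xi.$$

Now take expectations, using $\mathbb E[-q_i]=(c_i-1)p_i/2$. The result is positive because each term $(c_i-1)p_il_i/2$ exceeds $2\xi$. ∎

## B Proof for Theorem 2

*Proof.* Since $c\ge6$ and $\nu\le a_+$, we have $p_{\min}\ge3\eta a_+\ge\frac32h$. Hence $A>0$.

A step from the flat side lowers $w$ by less than $h$. A step from the sharp side raises it by an amount in $(p_{\min}+h,\,p_{\max})$. So on leaving the flat side, SGD lands in $(-h,0)$, and its next iterate lies in $(p_{\min},p_{\max})$. Thus $p_{\min}<w_0<p_{\max}$, the round ends at its first negative iterate, and all its iterates exceed $-h$.

*The length.* The round starts at a stopping time, and the event $\{t<T\}$ is determined before $\omega_t$ is drawn. Hence $\mathbb E[\mathbf 1_{t<T}\,\omega_t]=0$. Summing the updates gives, for every $n$,

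$$-h\le\mathbb E[w_{\min(T,n)}]=\mathbb E[w_0]-\eta\sum_{t=0}^{n-1}\mathbb E[\mathbf 1_{t<T}\nabla\mathsf L(w_t)]\le p_{\max}-\eta b_+\mathbb E[\min(T,n)].$$

Letting $n\to\infty$ yields $\mathbb E[T]\le B$. In particular, the round ends almost surely.

*The sum.* For $t\le T$ we have $w_t\ge p_{\min}-th$. Since $w_T<0$, this gives $T>p_{\min}/h$. Also $w_t\ge0$ for $t<T$, and $w_T>-h$. Comparing a nonincreasing sum with its integral,

$$\sum_{t=0}^Tw_t>\sum_{t=0}^{T-1}\max\{p_{\min}-th,\,0\}-h\ge\int_0^{p_{\min}/h}(p_{\min}-sh)\,ds-h=A.$$

By Jensen's inequality, $\mathbb E[\bar w]>A\,\mathbb E[1/T]\ge A/\mathbb E[T]\ge A/B$. ∎

## C Additional Examples for Sections 4 and 5

These examples support our reading of the original statements. Neither proof depends on them.

**The corrections in Section 4.2.** Let $\varphi(x)=\max\{x,-3x\}$, which is $(4,\frac54,2,\frac12)$-asymmetric at $0$. Let $\delta$ have independent uniform $\pm1$ entries in the standard basis. For the functions $\Phi$ below, take $\hat{\mathsf L}(w)=\Phi(w+\delta)$, $\hat w=-\delta$ and $k=1$. Each example satisfies HHY's printed hypotheses with $\xi=0$ and lacks only the corresponding correction. Their conclusion would require the expected loss to decrease strictly.

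* **(a)** Take $d=1$, $\mathsf L=\Phi=\varphi$ and $l=3$. The expected loss rises from $2$ to $3$.
* **(b)** Take $d=2$, $u=(1,1)/\sqrt2$, $\mathsf L(w)=\Phi(w)=\varphi(\langle w,u\rangle)$ and $l=\frac12$. Then $\langle\hat w,u\rangle$ equals $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. The expected decrease is $l(\frac34-\frac12-\frac14)=0$.
* **(c)** Take $d=1$, $\Phi=\varphi$, $\mathsf L(w)=\varphi(\max\{w,-\frac12\})$ and $l=R=\frac12$. The expected loss rises from $\frac54$ to $\frac32$.

One can also arrange that $\hat{\mathsf L}$ is an unbiased one-sample estimate of $\mathsf L$. Let $\delta^1,\dots,\delta^N$ be the values of $\delta$. Choose $\mathsf L\ge0$ to contain $N$ distant translates of the example on large balls, and let $\Phi_j$ be the $j$-th translate of $\Phi(\cdot+\delta^j)$. Take cutoffs $\chi_j$ equal to $1$ on these balls, with disjoint compact supports. For a large constant $K$, put

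$$G_j=\chi_j(\Phi_j-K-\mathsf L)\le0,\qquad f_j=\mathsf L+G_j-\frac1{N-1}\sum_{i\ne j}G_i.$$

The $f_j$ average to $\mathsf L$. Each has its global minimum $-K$ in the $j$-th ball, where it reproduces the case $\delta=\delta^j$.

**The conventions in Section 5.1.** Take $\eta=a_+=\nu=1$, with slope $\frac12$ on the flat side and $-c$ on the sharp side, where $c$ is a large integer. Without noise, SGD started at $0$ visits $0$ in every round. Uncentered noise $\omega_t=-\frac12$ can hold it there arbitrarily long, making $\bar w$ arbitrarily small.

If instead noiseless SGD starts at $-c$, its next two iterates are $0$ and $-\frac12$. Counting this initial passage as a round would give a negative average.

**The constant in the original proof.** Take $\eta=a_+=\nu=1$, zero noise, $c=m+\frac14$ for a large integer $m$, and $\varepsilon=c^{-2}$. Let the slope be $-c$ on the sharp side, $b_+=c^{-6}$ on $[0,\varepsilon]$, and $\frac12$ beyond. Then $c'=(c+1)c^6<e^{c/3}/6$.

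Started at $\frac14+\varepsilon$, SGD begins its first round at $m+\varepsilon$, descends to $\varepsilon$, and then needs at least $c^4$ further steps. Hence $\bar w\le\varepsilon+c^2/c^4=2/c^2$.

With the admissible choice $\tau=c^3$ of their confidence parameter, HHY's printed formulas give $T_{\min}=(1-o(1))c$ and $T_{\max}\le c^2$. Their printed constant is then at least $\frac12-o(1)$, which exceeds the bias. This affects only the value of the constant, since their averaging theorem follows from Theorem 2.
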